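# The Limits of Taming for High-Dimensional Discrete Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Kumar, Meel and Pote estimate the distance between distributions over $\{0,1\}^n$ by replacing each with a nearby *$\theta$-tamed* distribution, whose conditional marginals are at least $\theta$. Their replacement supports conditioning on prefixes. We show that no replacement within total variation distance $1/10$ supports conditioning on general subcubes ($\mathsf{SUBCOND}$) at subexponential cost, unless $\theta$ is exponentially small.

We construct a promise problem that requires $2^{\Omega(n)}$ adaptive $\mathsf{SUBCOND}$ queries. Yet it is solved by $O(n^2/\theta)$ queries to *any* $\theta$-tamed distribution within distance $1/10$ of the input. It is also solved by $O(1)$ samples and approximate subcube-mass queries to any distribution within that distance. Approximate counting is therefore exponentially stronger than subcube sampling, even when the counting oracle answers for an adversarially perturbed input.

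## 1 INTRODUCTION

Given a distribution $\mathcal D$ over $\{0,1\}^n$ and a subcube $S$, one may ask for a sample from the conditional distribution $\mathcal D|_S$, or for an approximation of the mass
$$\mathcal D(S)=\sum_{x\in S}\mathcal D(x).$$
We call these $\mathsf{SUBCOND}$ and $\mathsf{MASS}$ queries, and write $\mathsf{EVAL}$ for a $\mathsf{MASS}$ query at a single point. For self-reducible problems, sampling and approximate counting are polynomially equivalent (Jerrum et al., 1986). For general distributions there is an obvious obstacle: sampling cannot efficiently measure an exponentially small conditional marginal.

Kumar, Meel and Pote (2025), henceforth KMP, remove this obstacle by changing the distribution. Every $\mathcal D$ has a *$\theta$-tamed sibling* within total variation (TV) distance $\theta n$. In the sibling, each coordinate takes each value with probability at least $\theta$ given the preceding coordinates. KMP simulate prefix conditioning for the sibling and estimate its point masses. This gives their polynomial-query distance estimator.

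Their reduction applies to any task that tolerates a small TV perturbation. If an algorithm for such a task conditions only on prefixes, then at polynomial cost it may assume that its input is tamed and that approximate masses of points and prefixes are available. We ask whether this extends to the full $\mathsf{SUBCOND}$ model, perhaps with a better sibling. Our main result shows that it does not.

**Theorem 1.1.** *There is a constant $c>0$ such that, for all sufficiently large $n$, there are families $\mathsf{YES}$ and $\mathsf{NO}$ of distributions over $\{0,1\}^n$, with all point masses at least $2^{-2n}$, for which the following hold.*

*(a) Every adaptive algorithm that distinguishes $\mathsf{YES}$ from $\mathsf{NO}$ with probability $2/3$ makes at least $2^{cn}$ $\mathsf{SUBCOND}$ queries.*

*(b) No distribution is within TV distance $1/10$ of both families. For every $\mathcal D'$ within distance $1/10$ of one of them, that family can be identified with probability $9/10$ using any one of the following kinds of access to $\mathcal D'$:*

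1. *$O(1)$ samples and $O(1)$ $\mathsf{MASS}$ queries, each accurate to a factor $2^{cn}$;*
2. *$O(n^2)$ $\mathsf{SUBCOND}$ queries and $O(1)$ $\mathsf{EVAL}$ queries, each accurate to a factor $2^{cn}$;*
3. *$O(n^2/\theta)$ $\mathsf{SUBCOND}$ queries, if $\mathcal D'$ is promised to be $\theta$-tamed.*

The theorem constrains every method of choosing a nearby distribution, including randomized methods with memory (Definition 3.3).

**Corollary 1.2.** *Any simulator of $\mathsf{SUBCOND}$ access to a $\theta$-tamed distribution within distance $1/10$ of its input makes $\Omega(\theta 2^{cn}/n^2)$ $\mathsf{SUBCOND}$ queries per request in the worst case. Without any tameness requirement, $2^{\Omega(n)}$ queries per request are needed to simulate samples together with $\mathsf{MASS}$, or $\mathsf{SUBCOND}$ together with $\mathsf{EVAL}$, even at accuracy $2^{cn}$.*

For $2^{-cn/2}\le\theta\le 1/(20n)$, the bound is tight up to the constant in the exponent: one can learn the input from $O(2^n)$ samples and tame it explicitly. Our constant $c$ is extremely small, and we do not optimize it. The result limits KMP's reduction. It is not a lower bound for distance estimation itself.

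**Organization.** Section 2 reviews earlier work and Section 3 fixes notation. Section 4 gives the construction and its analysis, and Section 5 lists open problems. The proofs of two general lemmas appear in the Appendix.

## 2 RELATED WORK

Conditional sampling was introduced by Chakraborty et al. (2016) and Canonne et al. (2015). Both papers already use it to approximate point masses outside a small exceptional set. Bhattacharyya and Chakraborty (2018) developed the subcube model, and Canonne and Rubinfeld (2014) studied testing with direct access to masses. KMP's taming adapts a balancing argument for product distributions due to Canonne et al. (2020).

The closest later work is that of Adar (2025). He simulates samples and point masses of one nearby distribution using $O(n^2/\varepsilon^2)$ prefix queries per request. Our definition of a simulator relaxes his, and is related to the sampling correctors of Canonne et al. (2018). Price et al. (2026) estimate TV distance on $\{0,1\}^n$ with $\tilde O(n^2/\varepsilon^2)$ prefix queries and without taming. These results evaluate points and prefixes. Corollary 1.2 shows that such a simulation cannot be extended efficiently to subcubes.

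**Lower bounds.** For estimating one point mass, Adar (2025) proves an $\Omega(n^2/\varepsilon^2)$ bound for prefix queries, and Adar et al. (2025) derive an $\tilde\Omega(n^{3/4})$ bound for subcube queries. Many $\mathsf{SUBCOND}$ lower bounds, including the $\Omega(n/\log n)$ bound quoted by KMP, come from product distributions, where conditioning does not help. We know of no earlier superpolynomial separation between subcube sampling and approximate counting that survives perturbation of the input.

## 3 NOTATIONS AND PRELIMINARIES

We identify a binary string with the set of its ones. A subcube $S$ fixes a set $S^1$ of coordinates to one and a disjoint set $S^0$ to zero. For a prefix $\rho$, $\mathcal D_\rho$ is the law of the next bit given $\rho$, taken to be uniform if $\rho$ has mass zero.

**Definition 3.1.** A $\mathsf{SUBCOND}$ query $S$ returns an independent sample from $\mathcal D|_S$, or reports that $\mathcal D(S)=0$. An $\alpha$-accurate $\mathsf{MASS}$ query returns any number in $[\mathcal D(S)/\alpha,\ \alpha\mathcal D(S)]$.

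Our hard inputs have full support, so the convention for null subcubes does not affect the lower bound.

A random set $Z$ is *$\kappa$-spread* if $\Pr[T\subseteq Z]\le\kappa^{|T|}$ for every $T$. A uniform $k$-subset of an $L$-set is $(k/L)$-spread. A union of independent $\kappa$-spread sets on disjoint ground sets is $\kappa$-spread.

### 3.1 Taming and Simulation

**Definition 3.2 (KMP).** $\mathcal D$ is *$\theta$-tamed* if $\mathcal D_\rho(b)\ge\theta$ for every prefix $\rho$ and bit $b$.

KMP's sibling $\mathcal D^\theta$ is defined by $\mathcal D^\theta_\rho(b)=(1-2\theta)\mathcal D_\rho(b)+\theta$. They show that it is within distance $\theta n$ of $\mathcal D$, and that one query to $\mathcal D$ yields a sample from $\mathcal D^\theta_\rho$.

**Definition 3.3.** A *simulator* is a randomized procedure, possibly with memory, that answers requests using $\mathsf{SUBCOND}$ access to $\mathcal D$. For each $\mathcal D$, there must be a random distribution $\mathcal D'$ with two properties.

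- With probability at least $0.99$, $\mathcal D'$ is within distance $1/10$ of $\mathcal D$, and is $\theta$-tamed if tameness is required.
- Every client's transcript is within TV distance $0.01$ of one obtained by drawing $\mathcal D'$ and answering with valid oracles for it.

### 3.2 Estimating Masses

The next lemma follows from KMP's $\mathsf{SubToEval}$ subroutine. It is proved in Appendix A.

**Lemma 3.4.** *Let $\mathcal D(S)>0$. In parts (a) and (b), the success probability can be any constant below one.*

*(a) $O(n^2)$ $\mathsf{SUBCOND}$ queries and one $\alpha$-accurate $\mathsf{EVAL}$ query estimate $\mathcal D(S)$ to a factor $2\alpha$.*

*(b) If $\mathcal D$ is $\theta$-tamed, $O(n^2/\theta)$ $\mathsf{SUBCOND}$ queries estimate $\mathcal D(S)$ to a factor $2$.*

*(c) For any $\mathcal D$ and $\theta\le1/(4n)$, $O(n^2/\theta)$ $\mathsf{SUBCOND}$ queries give, with probability $4/5$, a number in $[\mathcal D(S)/4,\ 20\mathcal D^\theta(S)]$.*

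### 3.3 Decoupling

Fix a finite set, a family of allowed query sets, and a measure $\nu$ that is positive on each query set. Querying a measure at $S$ returns a sample from its normalized restriction to $S$. A *cluster* is a random tuple $X=(X_1,\dots,X_k)$ of measures, called its *parts*.

**Definition 3.5.** $X$ is *$\delta$-elusive* if, for every $i$, every value of $X_i$, and every query $S$,
$$\sum_{l\ne i}\mathbb E\left[\frac{X_l(S)}{X_l(S)+X_i(S)+\nu(S)}\ \middle|\ X_i\right]\le\delta. \tag{1}$$

Informally, knowing one part does not let an algorithm sample from another. The next lemma, proved in Appendix B, says that the dependence between parts is then invisible.

**Lemma 3.6.** *Let $X$ and $X'$ be $\delta$-elusive, with $X_i$ and $X_i'$ equal in law for each $i$. Let $\mu\ge\nu$ be a random measure. Add to $\mu$ either $m$ copies of $X$ or $m$ copies of $X'$, independent of each other and of $\mu$. If $q\delta\le1/2$, the acceptance probabilities of a $q$-query algorithm in the two cases differ by at most $8q^2\delta(1+\ln m)$.*

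## 4 SEPARATING SAMPLING FROM COUNTING

### 4.1 High-Level Overview

By Lemma 3.4(c), sampling can assign any single subcube a plausible mass, lying between its masses in $\mathcal D$ and in a nearby distribution, up to constants. Our construction therefore uses a relation between two subcubes: if $I\subseteq O$, then every distribution gives $O$ at least as much mass as $I$.

The input is a product $\mathcal P\times\mathcal Q$. Samples from $\mathcal Q$ name *inner* and *outer* subcubes of the domain of $\mathcal P$.

- In $\mathsf{YES}$, the outer subcubes contain the inner ones.
- In $\mathsf{NO}$, each inner subcube contains a typical point of $\mathcal P$. The outer subcubes are so numerous and scattered that no distribution can make many of them comparably heavy.

Mass queries detect this difference even after a perturbation.

To hide it from sampling, we cover the typical points, called *pebbles*, by a *shadow* of negligible total mass. Shadow points are much heavier than pebbles in $\mathsf{NO}$ and much lighter in $\mathsf{YES}$. A still heavier *barrier* dominates the queries that would compare the two weights. In $\mathsf{YES}$ we remove a small secret portion of the barrier, so that the rest cannot be found from an outer subcube.

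### 4.2 The Construction

**Parameters.** Let $g=2^{605}$ and $\kappa=3/g$. Let $K$ be a power of two, sufficiently large in terms of $g$. Set
$$t=\lfloor n/(2700K)\rfloor,\quad N=300t,\quad n_0=NK,\quad n_1=n-n_0\ge8n_0,$$
$$B=2^{305t},\qquad m=K^{4t},\qquad \zeta=2^{-2n_0},\qquad r=\lfloor\gamma t\rfloor.$$
The constant $\gamma\in(0,1/2]$ is small enough that the radius-$r$ Hamming ball $\mathrm{Ball}(x)\subseteq\{0,1\}^{n_0}$ has at most $2^t$ points.

$\mathcal P$ lives on the *first cube* $\{0,1\}^{n_0}$, whose coordinates form $N$ blocks of size $K$. $\mathcal Q$ lives on the *second cube* $\{0,1\}^{n_1}$.

**Two codes.** Fix $\mathcal C\subseteq[g]^N$ of size $B$ in which distinct words agree in fewer than $t$ positions. A greedy choice works, since each word excludes at most $2^Ng^{N-t}=g^N/B$ words.

Also fix a linear surjection $\mathrm{dec}:\mathbb F_2^{n_1}\to\mathbb F_2^{2n_0}$ whose row space has minimum distance greater than $n_0$. It exists by the Gilbert–Varshamov bound. Describe a subcube $S$ of the first cube by the indicator vectors of $S^1$ and $S^0$. A *ticket* for $S$ is a uniform preimage of this description under $\mathrm{dec}$, drawn with fresh randomness.

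As in standard code-based secret sharing, any $n_0$ coordinates of a ticket are uniform, whatever $S$ is. Indeed, every parity outside the row space is balanced on each fiber of $\mathrm{dec}$.

**Base measure.** On the first cube, let
$$\nu(x)=\begin{cases}2^{t+1}B&\text{if }|x|\le3t,\\ \zeta&\text{if }3t<|x|\le10t,\\ \zeta^3&\text{if }|x|>10t.\end{cases}$$
On the second cube, $\nu$ is uniform with total weight $2^t$.

**Sites.** To draw a *site*, choose independently in each block $i$ a uniform sequence $z_{i,1},\dots,z_{i,g}$ of distinct coordinates. Then choose a uniform set $F_i$ of $K/2$ other coordinates of that block. Finally, choose a uniform set $J$ of $5t$ blocks.

Write $z=\{z_{i,j}\}$ for the site's *center* and $F=\bigcup_iF_i$. For a set $U$ of blocks, $z_U$ is the part of $z$ in those blocks. For each $w\in\mathcal C$, define:

- the *anchors* $A_w=\{z_{i,w_i}:i\in[N]\}$;
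- the *inner subcube* $I_w$, with $I_w^1=A_w$ and $I_w^0=F$;
- the *outer subcube* $O_w\supseteq I_w$, which keeps only the constraints in the blocks of $J$;
- the *pebble* $p_w\in I_w$. In each block it consists of the anchor, one other uniform element of $z$, and a uniform set of $g-2$ coordinates outside $z\cup F$. These choices are independent given the site.

Draw $m$ independent sites. Each adds the following weights to $\nu$, with overlapping weights summed.

1. **Barrier:** for every set $U$ of at most $10t$ blocks, weight $2^{3t}$ on each point of $\mathrm{Ball}(z_U)$.
2. **Shadow:** a common weight, given in the table below, on each point of $\mathrm{Ball}(z)$.
3. **Pebbles:** weight $1$ on each $p_w$.
4. **Inner tickets:** for each $w$, one ticket for $I_w$, of weight $1/B$.
5. **Outer tickets:** for each $w$, $K^t/B$ tickets for $O_w$, each of weight $K^{-t}$.

We use five versions of this construction.

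| World | Pebbles | Shadow weight | Barrier | Outer tickets |
|---|---|---|---|---|
| 0 | planted | $2^t$ | full | independent |
| 1 | independent | $2^t$ | full | independent |
| 2 | independent | $\zeta^2$ | full | independent |
| 3 | independent | $\zeta^2$ | pruned | independent |
| 4 | independent | $\zeta^2$ | pruned | planted |

*Planted* means as described above. *Independent* means that each pebble or outer ticket is generated from its own fresh site, which is then discarded. A *pruned* barrier keeps only the sets $U$ with $|U\cap J|<t$.

Normalizing on each cube gives $\mathcal P$ and $\mathcal Q$. The family $\mathsf{YES}$ consists of all outcomes $\mathcal P\times\mathcal Q$ of World 4. The family $\mathsf{NO}$ consists of the outcomes of World 0 in which every point lies in fewer than $n_0$ of the subcubes named by the $K^{5t}$ outer tickets, counted with multiplicity.

**Total weights.** A site's barrier and shadow weigh at most $2^{304t}+2^{2t}\le2^{1-t}B$. For large $K$, the base measure on the first cube weighs at most $2^{t+1}B(100eK)^{3t}+1=o(mB)$. Hence pebbles carry $1-o(1)$ of $\mathcal P$. Each kind of ticket carries $1/2-o(1)$ of $\mathcal Q$.

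Both normalizing constants are at most $2^{n_0}$. Every point of $\mathcal P\times\mathcal Q$ therefore has mass at least $\zeta^32^{-n_1-2n_0}\ge2^{-2n}$.

**The counting algorithm.** Put $u=1/(mB)$.

> **Algorithm 1: $\mathsf{CompareMass}(\mathcal D')$**
>
> 1. Repeat $20000$ times:
>    - Draw $(x,y)\sim\mathcal D'$ and let $S=\mathrm{dec}(y)$. If $S$ does not describe a subcube, score $0$.
>    - Otherwise, query $d\gets\mathsf{MASS}(S\times\{0,1\}^{n_1})$. Score $+1$ if $|S^1|=N$ and $d\ge2^{-2t}u$. Score $-1$ if $|S^1|=5t$ and $d\ge2^{-4t}u$. In all other cases score $0$.
> 2. Return $\mathsf{NO}$ if the average score exceeds $0.225$, and $\mathsf{YES}$ otherwise.

### 4.3 Theoretical Analysis

The main theorem follows from two lemmas, which we prove afterwards.

**Lemma 4.1.** *An outcome of World 0 lies in $\mathsf{NO}$ with probability $1-o(1)$. If $\mathcal D'$ is within distance $1/10$ of either family, Algorithm 1 with $2^t$-accurate queries returns that family with probability at least $0.95$.*

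**Lemma 4.2.** *An algorithm making $q$ subcube queries to $\mathcal P$ and $\mathcal Q$ has acceptance probabilities in Worlds 0 and 4 that differ by at most $q^22^{-\Omega(n)}$.*

*Proof of Theorem 1.1.* A query to $\mathcal P\times\mathcal Q$ amounts to one query to each factor. For small enough $c$, Lemma 4.2 shows that $2^{cn}$ queries distinguish Worlds 0 and 4 with advantage $o(1)$. A correct algorithm would have advantage $1/3-o(1)$, by the first assertion of Lemma 4.1. This proves (a).

Choose $c$ also to satisfy $2^{cn+1}\le2^t$. Lemma 4.1 gives (b.1), and implies that no distribution is close to both families. For (b.2) and (b.3), implement the constantly many $\mathsf{MASS}$ queries by Lemma 3.4(a) or (b), with total failure probability $0.05$. ∎

*Proof of Corollary 1.2.* Run the appropriate algorithm of Theorem 1.1(b) through the simulator. The combination distinguishes $\mathsf{YES}$ from $\mathsf{NO}$ with probability at least $0.88$, so it makes at least $2^{cn}$ queries. Divide by the number of requests. ∎

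*Proof of Lemma 4.1.* Fix a point $x$ and consider an independent outer subcube. If $x$ has $k$ ones in a constrained block, it satisfies that block's constraints with probability at most $(k/K)2^{-(k-1)}\le1/K$. This is because the anchor must be one of its ones, and the others must avoid $F_i$.

Thus $x$ lies in each outer subcube with probability at most $K^{-5t}$. It lies in $n_0$ or more of the $K^{5t}$ independent subcubes with probability at most $1/n_0!$. A union bound over $x$ proves the first assertion.

Now let $\mathcal D'$ be within $1/10$ of $\mathcal P\times\mathcal Q$. Its marginals $\mathcal P'$ and $\mathcal Q'$ are within $1/10$ of $\mathcal P$ and $\mathcal Q$. Whatever the oracle answers, the score lies between two functions $s^-$ and $s^+$ of $y$:

- If $|S^1|=N$, take $s^-=\mathbf 1[\mathcal P'(S)\ge2^{-t}u]$ and $s^+=\mathbf 1[\mathcal P'(S)\ge2^{-3t}u]$.
- If $|S^1|=5t$, take $s^-=-\mathbf 1[\mathcal P'(S)\ge2^{-5t}u]$ and $s^+=-\mathbf 1[\mathcal P'(S)\ge2^{-3t}u]$.
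- Otherwise take both to be zero.

In $\mathsf{YES}$, the tickets for $I_w$ and for $O_w$ have equal total weight, and $\mathcal P'(I_w)\le\mathcal P'(O_w)$. Hence $\mathbb E_{\mathcal Q}[s^+]\le o(1)$.

In $\mathsf{NO}$, let $f$ be the fraction of inner subcubes with $\mathcal P'(I_w)<2^{-t}u$. Their pebbles have total $\mathcal P$-mass at least $f-o(1)$ and total $\mathcal P'$-mass at most $2^{-t}$. So $f\le1/10+o(1)$. The $\mathcal P'$-masses of the outer subcubes sum to at most $n_0$. The fraction of them with mass at least $2^{-5t}u$ is therefore at most $n_02^{5t}B/K^t=o(1)$. Hence $\mathbb E_{\mathcal Q}[s^-]\ge0.45-o(1)$.

Replacing $\mathcal Q$ by $\mathcal Q'$ changes each expectation by at most $0.2$. The two bounds become $0.2+o(1)$ and $0.25-o(1)$, and Hoeffding's inequality completes the proof. ∎

To prove Lemma 4.2, we apply Lemma 3.6 on the disjoint union of the two cubes. A site's *main part* consists of its barrier, shadow and inner tickets. In Worlds 0 and 1, its cluster consists of the main part and one part for each pebble. In Worlds 3 and 4, its cluster consists of the main part and one part for each outer ticket. In both cases, everything else is independent of the clusters and is placed in $\mu$.

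**Claim 4.3.** *The clusters of Worlds 0, 1, 3 and 4 are $\delta$-elusive for $\delta=3\cdot2^{-t}+e^{-r/(2g)}$.*

*Proof of Lemma 4.2.* We compare consecutive worlds.

**Worlds 0 and 1, and Worlds 3 and 4.** Corresponding parts have the same law, $\delta=2^{-\Omega(n)}$, and $\ln m=O(n)$. Claim 4.3 and Lemma 3.6 give the required bound. It is trivial when $q\delta>1/2$.

**Worlds 1 and 2.** Use the same random choices in both. All centers and pebbles are independent, and each is a uniform $g$-subset in every block. The probability that some center shares at least $9t$ elements with another center or a pebble is at most
$$2m^2B\cdot2^{gN}(g/K)^{9t}\le2^{-t}$$
for large $K$. Assume that this does not happen. We show that the two answers to every query $S$ are within TV distance $2^{1-t}$. Only queries meeting a shadow need attention.

Suppose first that $|S^1|\le10t$, and let $U$ be the set of blocks meeting $S^1$. Every constraint of $S$ violated by $z_U$ is also violated by $z$. So whenever $S$ meets a site's shadow, it meets that site's barrier. A whole shadow weighs at most $2^{2t}$, while a barrier point weighs $2^{3t}$. In both worlds, shadows therefore supply at most a $2^{-t}$ fraction of the weight in $S$.

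Suppose next that $|S^1|>10t$ and that $S$ meets the shadow centered at $z$. Every point of $S$ then has more than $10t-r\ge9t+r$ elements in $z$. Hence $S$ contains no pebble, and no barrier or shadow point of another site. If $S$ meets this site's barrier, the shadow again supplies at most a $2^{-t}$ fraction. Otherwise, the only weight besides the shadow is $\nu(S)\le2^{n_0}\zeta^3\le2^{-t}\zeta^2$. Both answers are then within $2^{-t}$ of uniform on $S\cap\mathrm{Ball}(z)$.

**Worlds 2 and 3.** Label each barrier contribution by its site and its set $U$. The runs can be coupled to agree until World 2 returns a contribution that pruning removes. The labeled transcript in World 2 is independent of the sites' sets $J$. For a fixed $U$ with $|U|\le10t$,
$$\Pr[|U\cap J|\ge t]\le\binom{10t}{t}\left(\frac{5t}{N}\right)^t\le(e/6)^t\le2^{-t}.$$
The runs thus differ with probability at most $q2^{-t}$. Summing the four bounds proves the lemma. ∎

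*Proof of Claim 4.3.* We bound the sum in (1). We may condition on more than the given part, since such bounds survive averaging.

**Queries to the second cube.** Suppose that $S$ fixes $d$ coordinates. Condition on the given part and on all encoded subcubes. Every ticket in another part is still uniform on any $n_0$ coordinates.

If $d\le n_0$, these tickets have expected total weight at most $2\cdot2^{-d}$ in $S$, while $\nu(S)=2^{t-d}$. The sum is at most $2^{1-t}$. If $d>n_0$, the sum is at most the expected number of these tickets in $S$, which is at most $(B+K^t)2^{-n_0}\le2^{-t}$.

**Queries to the first cube with $|S^1|\le3t$.** The point $S^1$ lies in $S$, so $\nu(S)\ge2^{t+1}B$. A whole cluster weighs at most $2B$ on this cube. The sum is at most $2^{-t}$.

**Queries to the first cube with $|S^1|>3t$.** Fix $T\subseteq S^1$ with $|T|=3t$. Every $\kappa$-spread set $Z$ satisfies
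$$\Pr[|T\cap Z|\ge t]\le\eta:=(8\kappa)^t,\qquad\text{and}\qquad B\eta\le2^{-t}. \tag{2}$$
Each term in (1) is at most the probability that its part meets $S$. A main part can meet $S$ only if $|T\cap z|\ge3t-r$.

In Worlds 1 and 3, the parts are independent, and centers and pebbles are $\kappa$-spread. So (2) bounds the sum by $B\eta$. In World 4, given the main part, no other part has weight on the first cube. Three cases remain.

*(i) World 0, given a pebble $p_w$.* By symmetry, each block of $z$ consists of a uniform pair from $p_w$ and a uniform $(g-2)$-subset of its complement. Thus $z$ is $\kappa$-spread, and the main part contributes at most $\eta$.

For another pebble $p_{w'}$, condition also on $F$, on $A_w$, and on the unordered set $z$. The shared anchors $A_w\cap A_{w'}$ are now determined, and there are fewer than $t$ of them. We check that the rest of $p_{w'}$ is $\kappa$-spread.

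- In a block with a shared anchor, its second element of $z$ is uniform among $g-1$ choices.
- In any other block, it contains a given element of $z$ with probability at most $2/(g-1)$, and a given pair with probability at most $2/(g-1)^2$.
- In every block, its elements outside $z$ form an independent uniform $(g-2)$-subset of $K/2-g$ coordinates.

If $p_{w'}\in S$, this spread set contains at least $2t$ elements of $T$. By (2), the whole sum is at most $B\eta$.

*(ii) World 0, given the main part.* Condition on the site. Each set $p_w\setminus A_w$ is $\kappa$-spread, so the pebbles with $|T\cap A_w|<2t$ contribute at most $B\eta$ together. At most one word $w$ has $|T\cap A_w|\ge2t$, because two such words would share at least $t$ anchors.

Consider this word. If $S$ meets the shadow, the main part has weight at least $2^t$ in $S$, and the term for $p_w$ is at most $2^{-t}$. Otherwise $z$ violates more than $r$ constraints of $S$, so one of the following holds.

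- $|S^1\setminus z|>r/2$. Then $\Pr[p_w\in S]\le\kappa^{r/2}\le e^{-r/(2g)}$.
- $|S^0\cap z|>r/2$. If $S^0$ contains an anchor of $w$, then $p_w\notin S$. Otherwise, let $k_i$ count the elements of $S^0\cap z$ in block $i$. The pebble's second element of $z$ must avoid them in every block, so
$$\Pr[p_w\in S]\le\prod_i\left(1-\frac{k_i}{g-1}\right)\le e^{-r/(2g)}.$$

*(iii) World 4, given a ticket for $O_w$.* In a block of $J$, the remaining $g-1$ elements of $z$ are uniform among the $K/2-1$ free coordinates. In other blocks, $z$ is uniform. Hence $Z=z\setminus O_w^1$ is $\kappa$-spread.

Suppose that a surviving barrier ball $\mathrm{Ball}(z_U)$ meets $S$. Then $|T\cap z_U|\ge3t-r$. Pruning ensures that $z_U$ contains fewer than $t$ elements of $O_w^1$, so $|T\cap Z|\ge t$. This last event does not depend on $U$, and has probability at most $\eta$.

It remains to bound the shadow. If $|S^1|\le10t$, then $\nu(S)\ge\zeta$, and the shadow's share is at most $2^t\zeta^2/\zeta\le2^{-t}$. If $|S^1|>10t$, choose a $3t$-subset of $S^1\setminus O_w^1$. For the shadow to meet $S$, at least $3t-r$ elements of this subset must lie in $Z$. By (2), this has probability at most $\eta$.

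In every case the sum is at most $\delta$. ∎

### 4.4 Dependence on the Taming Parameter

On $\theta$-tamed inputs, Lemma 3.4(b) implements a mass query at cost $O(n^2/\theta)$. Some polynomial dependence on $1/\theta$ is unavoidable, even for problems that tolerate perturbation.

**Corollary 4.4.** *There is a constant $\theta_0>0$ such that, for $2^{-2n}\le\theta\le\theta_0$, two families of $\theta$-tamed distributions over $\{0,1\}^n$ require $\theta^{-\Omega(1)}$ $\mathsf{SUBCOND}$ queries to distinguish. They can be distinguished with $O(1)$ samples and $O(1)$ $2$-accurate $\mathsf{MASS}$ queries to any distribution within distance $1/10$ of the input.*

*Proof.* Apply Theorem 1.1 in dimension $n'=\lfloor\frac12\log_2(1/\theta)\rfloor$. Every conditional marginal is at least the minimum point mass, which is at least $2^{-2n'}\ge\theta$. Append $n-n'$ independent uniform bits. ∎

## 5 CONCLUSION

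KMP's taming lemma lets a prefix algorithm assume tameness at the cost of a small perturbation. We have shown that the same assumption can save a general $\mathsf{SUBCOND}$ algorithm exponentially many queries. Thus an algorithm for tamed inputs does not automatically yield an efficient algorithm for all inputs, even if it tolerates constant TV error.

Our example is a constructed promise problem. It remains open whether the separation occurs for estimating the distance to a natural class of distributions. It is also open which families of conditioning sets, between prefixes and all subcubes, admit a taming lemma.

## Appendix A: Proof of Lemma 3.4

We recall KMP's estimator, whose variance analysis follows Dyer and Frieze (1991). Let $\mathcal E$ be a distribution with $\mathcal E(x)>0$, and put $a_i=\mathcal E_{x_{<i}}(x_i)$. Sample the $i$th conditional marginal until $x_i$ has appeared $k$ times, and let $L_i$ be the number of trials.

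The product $W=\prod_iL_i/k$ has mean $1/\mathcal E(x)$ and relative variance
$$\prod_i\left(1+\frac{1-a_i}{k}\right)-1\le e^{n/k}-1.$$
With $k=O(n)$, Chebyshev's inequality shows that $1/W$ estimates $\mathcal E(x)$ to a factor $\sqrt2$ with any desired constant probability.

The expected cost is $k\sum_i1/a_i$. This is at most $kn/\theta$ if $\mathcal E$ is $\theta$-tamed. For any $\mathcal E$, its average over $x\sim\mathcal E$ is at most $2kn$. Markov's inequality turns these into worst-case bounds with a small additional failure probability.

Now draw $x\sim\mathcal D|_S$ and estimate $\mathcal D|_S(x)$ with $O(n^2)$ queries. Parts (a) and (b) follow from $\mathcal D(S)=\mathcal D(x)/\mathcal D|_S(x)$.

For (c), use KMP's simulation of $\mathcal D^\theta$ to estimate $R=\mathcal D^\theta(x)/\mathcal D|_S(x)$ to a factor $2$ with probability $0.9$. Since $\mathcal D^\theta(x)\ge(1-2\theta)^n\mathcal D(x)\ge\mathcal D(x)/2$, we always have $R\ge\mathcal D(S)/2$. Since $\mathbb E[R]\le\mathcal D^\theta(S)$, we have $R\le10\mathcal D^\theta(S)$ with probability at least $0.9$. ∎

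## Appendix B: Proof of Lemma 3.6

We may fix the algorithm's coins. We first compare the effects of adding a single cluster to a fixed measure $\mu_0\ge\nu$.

At each step, give every point of every summand an independent exponential clock whose rate is its weight. Answer a query with the point of the query set whose clock rings first. Using the same clocks, consider three kinds of run:

- $R_0$ uses $\mu_0$;
- $R_i$ uses $\mu_0+X_i$;
- $R_*$ uses $\mu_0+\sum_iX_i$.

Let $f_0$, $f_i$ and $f_*$ be their acceptance indicators. Let $H_i$ be the event that part $i$ supplies some answer in $R_i$. Let $C_i$ be the event that, at some step of $R_i$, another part has a clock in the query set that rings before the winning clock.

Condition on $X_i$ and on the identities of the winners in $R_i$. The other parts retain their conditional law given $X_i$. At a query $S$, the winning time is exponential with rate $\mu_0(S)+X_i(S)$. By (1) and a union bound,
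$$\Pr[H_i\cap C_i]\le q\delta\Pr[H_i].$$
Since $q\delta\le1/2$, this gives
$$\Pr[H_i\cap C_i]\le2q\delta\Pr[H_i\setminus C_i]. \tag{3}$$

If $H_i$ fails, then $R_i=R_0$. If every $H_i$ fails, then $R_*=R_0$. If $H_i\setminus C_i$ holds, then $R_*=R_i$, and part $i$ is the only part of the cluster that supplies an answer in $R_*$. In particular, the events $H_i\setminus C_i$ are disjoint. These observations imply
$$\Big|f_*-f_0-\sum_i(f_i-f_0)\Big|\le2\sum_i\mathbf 1[H_i\cap C_i].$$

Let $\pi$ be the probability that the cluster supplies an answer in $R_*$. By (3), $\mathbb E[f_*]$ is within $4q\delta\pi$ of
$$\mathbb E[f_0]+\sum_i\mathbb E[f_i-f_0].$$
This expression depends only on the laws of the individual parts. Replacing $X$ by $X'$ therefore changes the acceptance probability by at most $4q\delta(\pi+\pi')$, where $\pi'$ is the corresponding probability for $X'$. The bound remains valid after averaging over an independent random $\mu_0$.

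Finally, let the $j$th hybrid contain $j$ copies of $X$ and $m-j$ copies of $X'$. At most $q$ clusters supply answers in any run, and clusters of the same type are exchangeable. For the cluster that differs between hybrids $j$ and $j-1$, we thus have $\pi\le q/j$ and $\pi'\le q/(m-j+1)$. Summing over $j$ gives $8q^2\delta(1+\ln m)$. ∎
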